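# No Need to Know the Auctioneer: Minimax Bidding under Every Shill Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a first-price auction with max-shilling feedback, a losing bidder is shown the larger of the real competing bid and a fake one. Foscari, Tullii and Perchet proved a regret bound of $\widetilde O(\min\{T^{2/3},\rho^{1/4}\sqrt T\gamma^{-1/4}\})$, where $\gamma$ is the probability of a low shill and $\rho$ counts the active bid regions. Their theorem needs a known, regular shill distribution and a shape condition on the real bids. We remove these hypotheses and the factor $\rho^{1/4}$. More generally, we determine the minimax regret, up to logarithmic factors, for every shill distribution. For example, it is $\widetilde\Theta(T^{2k/(3k+1)})$ against $k$ uniform shill bidders. One algorithm, given only the horizon, attains all these rates, even if the shills adapt to the past. We also show that the guarantee fails if the values arrive in adversarial order, or if the shill may depend on the current bid.

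## 1. Introduction

A bidder in repeated first-price auctions learns about its competitors from the prices that the platform reports. If those reports are truthful, regret $\widetilde O(\sqrt T)$ is achievable [5]. If the bidder discards them and uses only its wins and losses, the rate is $\widetilde\Theta(T^{2/3})$ [2, 7].

Foscari, Tullii and Perchet [4] introduced a model between these two, in which the platform inflates the report with a shill bid drawn from a distribution $F_S$. Their main theorem gives

$$R_T=\widetilde O\big(\min\{T^{2/3},\ \rho^{1/4}\sqrt T\,\gamma^{-1/4}\}\big)$$

under four conditions:

- The learner knows $F_S$.
- The real competing bid has a positive density $f_B$, and $p+F_B(p)/f_B(p)$ is nondecreasing.
- The bids kept by the algorithm lie in at most $\rho$ regions at every epoch.
- On those regions, $F_S$ is at least $\gamma$ and has slope $O(\gamma)$.

They leave open unknown shill distributions, richer shilling behavior, and the correct dependence on $\rho$.

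We address all three questions. We also replace $\gamma$ by a quantity that describes the difficulty of each shill distribution. This matters already for a uniform shill. In that case $F_S(0)=0$ and the bound above gives only $T^{2/3}$ in the worst case, whereas the true rate is $\sqrt T$.

### 1.1. Contributions

For a shill bid $S$ with distribution function $F_S$, define

$$\beta(b)=\frac{b}{\mathbb E\,[1/\max\{b,S\}]},\qquad 
\Psi_T(F_S)=\sup_{0<b\le1}\ \min\left\{\beta(b)^{1/3}\,T^{2/3},\ \sqrt T\left(\frac{\beta(b)}{F_S(b)}\right)^{1/4}\right\}.$$

1. We give an algorithm that knows only $T$ and has regret $O(\Psi_T(F_S)\log^{7/2}T)$ for all distributions of values, real bids and shills (Theorem 1). The shills may adapt to the past.

2. As a special case, its regret is $\widetilde O(\min\{T^{2/3},\sqrt T\gamma^{-1/4}\})$ whenever $F_S\ge\gamma$ at the near-optimal bids (Corollary 2). This is the single-region rate of [4], for any number of regions and without their other conditions.

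3. For every $F_S$ we prove the lower bound $\Psi_T(F_S)/800$, even for learners that know $F_S$ (Theorem 3). Knowing the shill distribution therefore improves the minimax regret by at most a polylogarithmic factor.

4. We show that two remaining features of the model are necessary. If the values arrive in decreasing order, the factor $\rho^{1/4}$ appears in a lower bound (Theorem 5). If the shill sees the current bid, the regret is $\widetilde\Omega(T^{2/3})$ even when half of the reports are honest (Theorem 6).

### 1.2. Related work

The closest work is [4], which to our knowledge contains the best previous bounds for this problem. We take from it the model, identity (1) below, and the idea of combining local outcomes with estimates of differences between nearby bids. Our lower bounds refine its two-channel information calculation, which builds on the hidden-cell construction of Kleinberg and Leighton [7].

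For truthful reports, Han, Zhou and Weissman [5] obtain regret $\widetilde O(\sqrt T)$ with both stochastic and adversarial values. Theorem 5 shows that shilling separates these two settings. Balseiro et al. [2] treat win/loss feedback through cross-learning between values. The seller's incentive to shill is studied in [1, 8]; we take the shilling as given.

Three of our tools have earlier sources. Discarding bids by confidence intervals is successive elimination [3]. Sampling from the points that are still unresolved, so that a constant fraction of them becomes resolved, is the device behind the inference dimension of Kane, Lovett, Moran and Zhang [6]. Estimating an unknown slope from the means of two groups goes back to Wald [9].

### 1.3. Technical challenges

The reports reveal only products of two unknown distribution functions. We cancel the shill factor by comparing two groups of bids. This comparison is unstable when the groups have similar winning probabilities. A doubling argument shows that stable groups exist for all but a small fraction of the bids, whatever their distribution.

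Without a shape condition, the plausible bids form arbitrary sets that vary with the value. We do not describe these sets. Instead we bound the probability that a bid drawn from the current bidding rule is still poorly estimated after one batch. The number of regions never enters this bound.

Finally, reports far above a bid also matter, because they can reduce the variance with which its winning probability is measured. The harmonic mean in $\beta$ accounts for this effect, and the algorithm must exploit it without knowing $F_S$.

**Notation.** We write $F=F_B$ and use the convention $x/0=+\infty$. The letters $c,C$ and the constants in $O(\cdot)$ and $\asymp$ are universal. Throughout, $T\ge2$ and $\ell=9\log(T+1)$.

## 2. Model Setting

In round $t$ the learner sees a value $v_t$ and bids $p_t$. The highest real competing bid is $b_t$ and the shill bid is $s_t$. All four lie in $[0,1]$. The learner is told whether it wins, which happens when $p_t\ge b_t$. A win pays $v_t-p_t$. A loss pays nothing and reveals $o_t=\max\{b_t,s_t\}$. With $u(v,p)=(v-p)F(p)$, the regret is

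$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_p u(v_t,p)-u(v_t,p_t)\Big).$$

Given everything that happened before round $t$, we assume that $v_t\sim V$, $b_t\sim B$, $s_t$ and the learner's fresh randomness are independent. The laws $V$ and $B$ are fixed, unknown and arbitrary.

Let $G_t$ be the conditional distribution function of $s_t$, which may depend on the past. We say that the shills are *dominated by $F_S$* if, almost surely, $G_t\ge F_S$ pointwise for every $t$. The model of [4] is the case $G_t=F_S$.

### 2.1. Impact of shilling

For a bid $p$ and a level $r\ge p$,

$$\mathbb P(\text{loss and }o_t\le r\mid\text{past},\ p_t=p)=(F(r)-F(p))\,G_t(r).\tag{1}$$

This is affine in $F(p)$ with slope $-G_t(r)$. Two different winning probabilities are therefore enough to eliminate the shill factor.

**Lemma 1.** *For a function $G$ and a number $x$, put $H_x(r)=(F(r)-x)G(r)$. Given $x_1,x_2$ and $p<q$, let*

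$$D=x_2-x_1,\qquad K=H_{x_1}-H_{x_2},\qquad \Delta_i=H_{x_i}(q)-H_{x_i}(p).$$

*Whenever the denominators are nonzero,*

$$x=x_2+D\,\frac{H_{x_2}(r)-H_x(r)}{K(r)},\tag{2}$$

$$F(q)-F(p)=\Delta_2\,\frac{D\,H_{x_1}(p)}{K(p)K(q)}-\Delta_1\,\frac{D\,H_{x_2}(p)}{K(p)K(q)}.\tag{3}$$

The next lemma evaluates $\Psi_T$ in several cases. Let $S_\gamma$ be the shill that equals $0$ with probability $\gamma\in(0,1]$ and $1$ otherwise.

**Lemma 2.** *We always have $\sqrt T\le\Psi_T(F_S)\le T^{2/3}$. Moreover:*

1. *If $F_S(p)\ge\gamma p$ for all $p$, then $\Psi_T\le\sqrt T\gamma^{-1/4}$. For $S_\gamma$, we have $\Psi_T\asymp\min\{T^{2/3},\sqrt T\gamma^{-1/4}\}$.*
2. *If $S$ is the maximum of $k$ independent uniform bids, then $\Psi_T\asymp T^{2k/(3k+1)}$.*
3. *If $S$ is a constant $s$, then $\Psi_T=\max\{\sqrt T,(sT)^{2/3}\}$.*

Both lemmas are proved in Appendix A.

## 3. Upper bound

### 3.1. The confidence polytope

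The algorithm bids on the grid $\mathcal G=\{0,1/T,\dots,1\}$. An *interval* of bids is a nonempty set of consecutive grid points. For such an interval $I$, write $\operatorname{osc}_IX=X(\max I)-X(\min I)$.

A *batch* is a run of $n$ rounds in which the randomized map from values to bids is fixed. Given the past, every bid in the batch has the same law $\mu$. Let $G$ be the average of the $G_t$ over the batch. The learner knows neither $\mu$ nor $G$.

An interval $I$ with $\mu(I)>0$ has three kinds of *parameters*. Each is estimated by a fraction of the $n_I$ rounds of the batch whose bid lies in $I$. Here $r,p,q$ are grid points.

| Parameter $\theta$ | Estimate $\hat\theta$: the fraction of those rounds that were |
|---|---|
| $x_I=\mu(I)^{-1}\sum_{p\in I}\mu(p)F(p)$ | won |
| $H_I(r)=(F(r)-x_I)G(r)$, for $r\ge\max I$ | lost with $o_t\le r$ |
| $\Delta_I(p,q)=H_I(q)-H_I(p)$, for $\max I\le p<q$ | lost with $p<o_t\le q$ |

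When $n_I>0$, put $e_I=6\sqrt{\ell/n_I}$. The confidence interval of $\theta$ is $\{y\in[0,1]:|\sqrt y-\sqrt{\hat\theta}|\le e_I\}$.

We derive *enclosures* from these confidence intervals, using all intervals $I,I_1,I_2$ that received a bid.

- The enclosures of $x_I$ are its own confidence interval and the evaluations of (2) with $x=x_I$, $x_i=x_{I_i}$ and $r\ge\max(I\cup I_1\cup I_2)$.
- The enclosures of $F(q)-F(p)$ are the evaluations of (3) with $x_i=x_{I_i}$ and $\max(I_1\cup I_2)\le p<q$.

Evaluation means interval arithmetic: every occurrence of a parameter ranges independently over its confidence interval. The quantities $D$ and $K$ are evaluated as differences, while $\Delta_i$ uses its own confidence interval. We discard an evaluation if a factor in a denominator can be nonpositive.

For $X:\mathcal G\to\mathbb R$, let $\bar X_I$ be the average of $X(p_t)$ over the rounds of the batch with $p_t\in I$. The polytope $\mathcal X$ consists of the functions $X$ that satisfy the following linear constraints.

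- **(C1)** $X$ is nondecreasing and takes values in $[0,1]$.
- **(C2)** $\bar X_I$ is within distance $2e_I\operatorname{osc}_IX$ of every enclosure of $x_I$.
- **(C3)** $X(q)-X(p)$ belongs to every enclosure of $F(q)-F(p)$.

**Lemma 3.** *There is an event $\mathcal E$ of probability at least $1-1/T$ on which the following holds in every completed batch. Every interval satisfies $\sqrt{n_I}\ge\sqrt{n\mu(I)}-3\sqrt\ell$, every confidence interval contains its parameter, and $F\in\mathcal X$.*

The main estimate says that $\mathcal X$ determines $F$ at most of the bids drawn from $\mu$. Let $w_{\mathcal X}(q)=\max_{X\in\mathcal X}X(q)-\min_{X\in\mathcal X}X(q)$.

**Lemma 4.** *On $\mathcal E$, fix a completed batch, an interval $J$ and $\varepsilon\in[1/(2T),1]$. Put*

$$m=\operatorname{osc}_JF,\qquad g=G(\max J),\qquad \nu=\min_{r\in\mathcal G,\ r\ge\max J}\frac{F(r)-F(\min J)}{G(r)}.$$

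*Then*

$$\mu\{q\in J:w_{\mathcal X}(q)>\varepsilon\}\le\frac{C\ell^2}{n\varepsilon^2}\Big(1+\frac{m\nu}{\varepsilon}\Big).\tag{4}$$

*If $G(\min J)\ge g/2>0$, then also*

$$\mu\{q\in J:w_{\mathcal X}(q)>\varepsilon\}\le\frac{C\ell^2}{n\varepsilon^2}\Big(1+\sqrt{\frac{m\nu}{g}}\Big).\tag{5}$$

### 3.2. Overview of the algorithm

The algorithm keeps lower and upper bounds $L,U$ for $F$ on the grid, with widths $w=U-L$. Among the bids that may still be optimal, it samples those whose width is nearly the largest.

> **Algorithm 1.** Set $L\equiv0$, $U\equiv1$, $M=\lceil\log_2T\rceil$ and $N=2M(M+2)$. Epoch $i=0,1,\dots$ consists of $N$ batches of $2^i$ rounds. Stop after round $T$.
>
> 1. On seeing a value $v$, form the active set
> $$A(v)=\Big\{p\in\mathcal G\cap[0,v]:(v-p)U(p)\ge\max_{q\in\mathcal G\cap[0,v]}(v-q)L(q)\Big\}.$$
> 2. The *level* $\varepsilon(v)$ is the largest $\varepsilon\in\{2^{-1},\dots,2^{-M}\}$ for which $\{p\in A(v):w(p)>\varepsilon\}$ is nonempty. Call that set $W(v)$. If there is no such $\varepsilon$, put $\varepsilon(v)=0$ and $W(v)=A(v)$. Bid uniformly at random in $W(v)$.
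> 3. At the end of a batch, build $\mathcal X$ from that batch and update
> $$L(q)\leftarrow\max\{L(q),\min_{X\in\mathcal X}X(q)\},\qquad U(q)\leftarrow\min\{U(q),\max_{X\in\mathcal X}X(q)\}.$$
> Skip the update if $\mathcal X$ is empty or if the update would violate $L\le U$.

There are $O(\log^3T)$ updates. Each solves $2(T+1)$ linear programs with polynomially many constraints.

**Theorem 1 (Upper bound).** *For all $V$, $B$ and $F_S$, and all shills dominated by $F_S$, Algorithm 1 satisfies*

$$R_T\le C\,\Psi_T(F_S)\log^{7/2}T.$$

The same proof gives a bound that uses $F_S$ only near the optimal bids. A bid $p$ is *$\delta$-optimal* for $v$ if $u(v,p)\ge\max_qu(v,q)-\delta$.

**Corollary 2.** *Suppose in addition that $F_S(p)\ge\gamma$ whenever $p$ is $T^{-1/4}$-optimal for some value in the support of $V$. Then*

$$R_T=\widetilde O\big(\min\{T^{2/3},\sqrt T\gamma^{-1/4}\}\big).$$

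For comparison, [4] imposes $F_S\ge\gamma$ at every epoch, starting from the active intervals $[0,v]$. The proofs for this section are in Appendix B.

## 4. Lower Bound

The rate of Theorem 1 is optimal for each shill distribution separately.

**Theorem 3 (Lower bound).** *Let the shills be i.i.d. with any distribution function $F_S$, and let $v_t\equiv1$. For every learner, even one that knows $F_S$, there is a law $B$ with $R_T\ge\Psi_T(F_S)/800$.*

*Sketch of proof.* Fix $b$, make the utility constant on $[0,b/2]$, and hide a bump of height $\varepsilon$ in a cell of width $h$. A shill at most $b$ gives information $O(\varepsilon^2/h)$. A shill $s>b$ gives information $O(\varepsilon^2/s)$, and only when the bid falls in the hidden cell. Averaging the latter term over $s$ produces the harmonic mean in $\beta(b)$. It remains to optimize $h$, $\varepsilon$ and $b$. The full proof is in Appendix C.1.

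**Corollary 4.** *For every $F_S$, the minimax regret over all $V$ and $B$ is $\widetilde\Theta(\Psi_T(F_S))$. A single algorithm attains it for all $F_S$.*

Corollary 2 rules out any polynomial dependence on $\rho$ for i.i.d. values. That dependence does appear when the values are ordered.

**Theorem 5 (Ordered values).** *Let the shills be i.i.d. copies of $S_\gamma$. Let $1\le\rho\le1/\gamma$ be an integer, and let $T\ge\max\{\rho^{9/2}\gamma^{-1/2},(\rho/\gamma)^{3/2}\}$. There is a fixed nonincreasing sequence with $\rho$ distinct values on which every learner has, for some $B$,*

$$R_T\ge c\,\rho^{1/4}\sqrt T\,\gamma^{-1/4}.$$

For instance, take $\gamma=T^{-1/2}$ and $\rho=\lfloor T^{1/6}\rfloor$. Ordered values then force regret $\Omega(T^{2/3})$, while i.i.d. values allow $\widetilde O(T^{5/8})$.

Theorem 1 lets the shill depend on all earlier bids. It cannot be extended to the current bid.

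**Theorem 6 (Shills that see the bid).** *Let $T$ be sufficiently large and $v_t\equiv1$. For every learner there are a law $B$ and a rule that draws $s_t$ from a distribution depending on $p_t$, independently of $b_t$, such that $\mathbb P(s_t=0\mid p_t)\ge1/2$ and*

$$R_T\ge c\,T^{2/3}(\log T)^{-1/3}.$$

These two theorems are proved in Appendices C.2 and C.3.

## 5. Conclusion

The functional $\Psi_T$ gives the worst-case cost of every shill distribution, and a bidder can attain it without a model of the auctioneer. A gap of $\log^{7/2}T$ remains between our upper and lower bounds. Our hard instances do not satisfy the shape condition of [4], so Corollary 4 concerns unrestricted competing bids. For adversarial values we prove only a lower bound.

## Appendix A. Proofs of Section 2

### A.1. Proof of Lemma 1

We have $K=DG$ and $H_{x_2}-H_x=(x-x_2)G$, which gives (2). For (3), expand

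$$\Delta_2H_{x_1}(p)-\Delta_1H_{x_2}(p)=H_{x_2}(q)H_{x_1}(p)-H_{x_1}(q)H_{x_2}(p)=D\,G(p)G(q)\,(F(q)-F(p)),$$

and use $K(p)K(q)=D^2G(p)G(q)$. ∎

### A.2. Proof of Lemma 2

We have $b^2\le\beta(b)\le b$. The upper bound on $\beta$ gives $\Psi_T\le T^{2/3}$ and the first claim of item 1. Taking $b=1$ gives $\Psi_T\ge\sqrt T$. Taking $b=1/2$ gives the lower bound for $S_\gamma$.

In item 2, the case $k=1$ follows from item 1. For $k\ge2$ we have $\mathbb E[1/S]\le2$, so $\beta(b)\asymp b$. The two terms are then of order $b^{1/3}T^{2/3}$ and $\sqrt T\,b^{(1-k)/4}$. They cross at $b=T^{-2/(3k+1)}$, where both equal $T^{2k/(3k+1)}$.

In item 3, a point $b<s$ has $F_S(b)=0$ and $\beta(b)=bs$. These points contribute the supremum $(sT)^{2/3}$. A point $b\ge s$ has $F_S(b)=1$ and contributes at most $\sqrt T$. ∎

## Appendix B. Proofs of Section 3

### B.1. Proof of Theorem 1

A subscript $j$ marks the objects used during batch $j$. Thus $w_{j+1}$ is at most the width of the polytope built from batch $j$. We work on $\mathcal E$, where $L_j\le F\le U_j$ and no update is skipped.

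**Active bids are nearly optimal.** Rounding an optimal bid up to the grid loses at most $1/T$. For a value $v$, choose a best grid bid $q^*\le v$. It is always active. If all active widths are at most $\bar w$, then every active $p$ satisfies

$$u(v,q^*)\le(v-q^*)L_j(q^*)+v\bar w\le(v-p)U_j(p)+v\bar w\le u(v,p)+2v\bar w.$$

We may take $\bar w=2\varepsilon_j(v)$ at a positive level and $\bar w=1/T$ at level zero. Hence

$$\text{every active bid is }\big(4v\,\varepsilon_j(v)+3/T\big)\text{-optimal for }v.\tag{6}$$

At a positive level $\varepsilon$, every active $p$ and every grid point $r$ satisfy
$vF(p)\ge u(v,p)\ge u(v,r)-4v\varepsilon\ge vF(r)-r-4v\varepsilon$. For $v>0$ this gives

$$F(r)-F(p)\le r/v+4\varepsilon.\tag{7}$$

**Reduction to one batch.** Say that a completed batch $j$ *stalls at $v$* if $\varepsilon_j(v)>0$ and more than half of the bids in $W_j(v)$ have $w_{j+1}>\varepsilon_j(v)$. Put

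$$Y_j=\int v\,\varepsilon_j(v)\,\mathbf 1\{j\text{ stalls at }v\}\,dV(v),$$

where the outcomes of the batch are held fixed.

**Lemma 5.** *Let $\delta_0,\Lambda\ge0$. Suppose that on $\mathcal E$ every completed batch satisfies $Y_j\le\delta_0+\Lambda/n_j$, where $n_j$ is its length. Then $R_T\le8T\delta_0+C\ell^3(1+\Lambda)$.*

We prove this lemma in Appendix B.3.

Fix a completed batch $j$ of length $n$, a positive level $\varepsilon$ and a scale $a\in\{1,\frac12,\frac14,\dots\}$. Put $\delta=a\varepsilon$. Let $\mathcal V$ be the set of values in the support of $V$ with $v\in(a/2,a]$ and $\varepsilon_j(v)=\varepsilon$. Let $P=\bigcup_{v\in\mathcal V}W_j(v)$.

The law $\mu$ is the mixture of the uniform laws on the sets $W_j(v)$. The contribution of $\mathcal V$ to $Y_j$ is therefore at most

$$2\delta\ \mu\{p\in P:w_{j+1}(p)>\varepsilon\}.\tag{8}$$

**Applying Lemma 4.** Partition the grid into the layer $\{G\le\varepsilon^2\}$ and the layers $\{2^{-i-1}<G\le2^{-i}\}$ above it. There are $O(\ell)$ layers. For a layer that meets $P$, let $J$ be the smallest interval containing the intersection. Put $b=\max J$, and define $m,g,\nu$ as in Lemma 4.

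Taking $r=1$ shows that $\nu\le1$. In the bottom layer this gives $m\nu/\varepsilon\le\sqrt{m\nu/g}$. In every other layer (5) applies. So we may always use the smaller of the bounds (4) and (5).

If $b\le\delta$, then (7) at $p=\min J$ gives $m\le6\varepsilon$, and hence $m\nu/\varepsilon\le6$.

If $b>\delta$, then (7) gives $F(r)-F(\min J)\le6r/a$ for every grid point $r\ge b$. Since $G\ge F_S$,

$$m\le\frac{6b}a,\qquad \nu\le\frac6a\min_{r\in\mathcal G,\ r\ge b}\frac r{F_S(r)}.$$

Consider the grid points $r_i=\min\{1,2^ib\}$ for $0\le i\le M$. We have $r_M=1$, and the first $r_i$ that is at least $S$ is at most $2\max\{b,S\}$. Therefore

$$\frac b{\beta(b)}=\mathbb E\frac1{\max\{b,S\}}\le2\sum_{i=0}^M\frac{F_S(r_i)}{r_i}.$$

Some $r_i$ thus has $r_i/F_S(r_i)\le C\ell\beta(b)/b$. It follows that $m\nu\le C\ell\beta(b)/a^2$. Using also $g\ge F_S(b)$, we get

$$\min\Big\{\frac{m\nu}\varepsilon,\sqrt{\frac{m\nu}g}\Big\}\le\frac{C\ell}a\,\kappa(b,\delta),\qquad\text{where }\ \kappa(b,\delta)=\min\Big\{\frac{\beta(b)}\delta,\sqrt{\frac{\beta(b)}{F_S(b)}}\Big\}.$$

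Summing over the layers, we find that (8) is at most

$$\frac{C\ell^4a}{n\delta}\Big(1+\max_{b\in P,\ b>0}\kappa(b,\delta)\Big),\tag{9}$$

where an empty maximum is zero.

**Summation.** Write $\Psi=\Psi_T(F_S)$ and set $\delta_0=\ell^{7/2}\Psi/T$. By the definition of $\Psi$, each $b$ satisfies $\beta(b)\le\Psi^3/T^2$ or $\sqrt{\beta(b)/F_S(b)}\le\Psi^2/T$. In both cases $\kappa(b,\delta)\le\Psi^2/T$ for $\delta>\delta_0$. Also $1\le\Psi^2/T$.

The pairs $(a,\varepsilon)$ with $\delta\le\delta_0$ together contribute at most $\delta_0$ to $Y_j$. Over the remaining pairs, two geometric series give $\sum a/\delta\le4/\delta_0$. Hence

$$Y_j\le\delta_0+\frac{C\ell^4\Psi^2}{nT\delta_0}.$$

Lemma 5 now gives $R_T\le C\ell^{7/2}\Psi$. ∎

### B.2. Proof of Corollary 2

The bound $\widetilde O(T^{2/3})$ follows from Theorem 1 and Lemma 2. For the other bound, return to (9). Every $b\in P$ is $(4\delta+1/T)$-optimal for some value in the support of $V$.

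If $\delta\le T^{-1/4}/16$, the hypothesis gives $F_S(b)\ge\gamma$, so $\kappa(b,\delta)\le\gamma^{-1/2}$. For larger $\delta$ we use $\kappa(b,\delta)\le1/\delta$. The sum of $a/\delta^2$ over these larger scales is $O(\sqrt T)$. Thus, for any $\delta_0>0$,

$$Y_j\le\delta_0+\frac{C\ell^4}n\Big(\frac{\gamma^{-1/2}}{\delta_0}+\sqrt T\Big).$$

Apply Lemma 5 with $\delta_0=T^{-1/2}\gamma^{-1/4}$. ∎

### B.3. Proofs of Auxiliary Lemmas

#### Proof of Lemma 3

Let $Z$ be a sum of adapted $[0,1]$-valued variables over a batch, and let $Z^*$ be the sum of their conditional means. A variable $\xi\in[0,1]$ satisfies $\mathbb Ee^{\lambda\xi}\le\exp((\lambda+\lambda^2)\mathbb E\xi)$ for $|\lambda|\le1$. Applying this conditionally in each round gives

$$\mathbb E\exp\big(\lambda(Z-Z^*)-\lambda^2Z^*\big)\le1.$$

Use Markov's inequality with $\lambda=\pm1/k$ for $k=1,\dots,T$. Outside an event of probability $2Te^{-\ell}$, we get $|Z-Z^*|\le Z^*/k+k\ell$ for all these $k$. The choice $k=\max\{1,\lceil\sqrt{Z^*/\ell}\rceil\}$ gives $|Z-Z^*|\le2\sqrt{\ell Z^*}+\ell$, and therefore

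$$|\sqrt Z-\sqrt{Z^*}|\le3\sqrt\ell.$$

Apply this to $Z=n_I$, for which $Z^*=n\mu(I)$. Apply it also to $Z=n_I\hat\theta$ for each parameter $\theta$ of $I$. By (1) and the conditional independence of $p_t,b_t,s_t$, we then have $Z^*=n\mu(I)\theta$. This identity holds pathwise even though $G$ is random, because $\mu$ is constant during the batch. Since $\theta\le1$,

$$\sqrt{n_I}\,\big|\sqrt{\hat\theta}-\sqrt\theta\big|\le3\sqrt\ell+\sqrt\theta\,\big|\sqrt{n\mu(I)}-\sqrt{n_I}\big|\le6\sqrt\ell.$$

So every confidence interval contains its parameter. By Lemma 1, every enclosure contains its target.

If $\operatorname{osc}_IF>0$, apply the same argument to the variables $\mathbf 1\{p_t\in I\}(F(p_t)-F(\min I))/\operatorname{osc}_IF$. This gives $|\bar F_I-x_I|\le2e_I\operatorname{osc}_IF$, an inequality that is trivial when $\operatorname{osc}_IF=0$. Hence $F\in\mathcal X$.

There are at most $T$ batches and at most $2(T+1)^4$ sums per batch. The total failure probability is at most $4(T+1)^6e^{-\ell}\le1/T$. ∎

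#### Proof of Lemma 4

Call $q$ *resolved* if $|X(q)-F(q)|\le C_1\varepsilon$ for all $X\in\mathcal X$, where $C_1$ is a large universal constant. We bound the mass of the unresolved points of $J$, for every $\varepsilon\in(0,1]$, by the right sides of (4) and (5) with $\ell^2$ replaced by $\ell\log_2(2/\varepsilon)$. Applying this with $\varepsilon/(2C_1)$ in place of $\varepsilon$ proves the lemma.

Note that $m\le\nu\le1$. Fix a small universal constant $c\le1/10$, and put

$$\eta=\frac{144\,\ell}{c^2n\varepsilon^2}.$$

The constants in expressions $O(c\,\cdot)$ below do not depend on $c$. By Lemma 3,

$$\mu(I)\ge\tau\eta\ \text{ and }\ \tau\ge\varepsilon^2\quad\Longrightarrow\quad e_I\le c\varepsilon/\sqrt\tau.\tag{10}$$

The *error* of a parameter or expression is the largest distance between its true value and a point of its interval evaluation. Every point $y$ of the confidence interval of $\theta$ has $|\sqrt y-\sqrt\theta|\le2e_I$. Therefore

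$$\text{the error of }\theta\text{ is at most }4e_I\sqrt\theta+4e_I^2.\tag{11}$$

For $0\le z\le\mu(J)$, define

$$Q(z)=\min\{q\in J:\mu([\min J,q])\ge z\},\qquad f(z)=F(Q(z)).$$

The map $Q$ carries Lebesgue measure to $\mu$ restricted to $J$. The interval $I[z,z']=[Q(z),Q(z')]\cap\mathcal G$ has mass at least $z'-z$.

We use one elementary fact. If $\psi$ is nondecreasing on a real interval and has total increase $A$, then $\int(\psi(z+y)-\psi(z))\,dz\le yA$, where both arguments range in that interval. Markov's inequality gives

$$\operatorname{Leb}\{z:\psi(z+y)-\psi(z)>\tau\}\le yA/\tau.\tag{12}$$

*Step 1: bracketing.* If $\mu(I)\ge\eta$, then (10), (11) and (C2) give $|\bar X_I-x_I|\le10c\varepsilon\le\varepsilon$ for all $X\in\mathcal X$. Let $J'$ be an interval, and let $q\in J'$ be such that $[\min J',q]$ and $[q,\max J']$ both have mass at least $\eta$. Monotonicity of $X$ gives

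$$F(\min J')-\varepsilon\le X(q)\le F(\max J')+\varepsilon.\tag{13}$$

The other points of $J'$ have total mass at most $2\eta$.

*Step 2: two reference groups.* Let $k\ge1$ be a real parameter, to be chosen in Steps 4 and 5. We aim to bound the unresolved mass by $O(k\eta\log_2(2/\varepsilon))$, so we may assume $\mu(J)\ge5k\eta$.

By Step 1, all but mass $2\eta$ of the interval

$$J'=\{q\in J:q\ge Q(k\eta),\ F(q)\le f(k\eta)+3\varepsilon\}$$

is resolved. Call $z\in[3k\eta,\mu(J)-2\eta]$ *stable* if $Q(z)\notin J'$ and

$$f(z+\eta)-f(k\eta)+\varepsilon\le2\big(f(z-2k\eta)-f(k\eta)+\varepsilon\big).\tag{14}$$

Apply (12) to $\psi=\log_2(f-f(k\eta)+\varepsilon)$ on $[k\eta,\mu(J)]$. It shows that (14) fails on a set of measure at most $3k\eta\log_2(2/\varepsilon)$. Hence it suffices to treat stable $z$.

Fix a stable $z$, and put

$$q=Q(z),\qquad I_1=I[0,k\eta],\qquad I_2=I[z-2k\eta,z-k\eta].$$

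Write $x_i=x_{I_i}$, $H_i=H_{I_i}$, $D=x_2-x_1$ and $K=H_1-H_2$. Let $y=f(z-2k\eta)-f(k\eta)$.

Since $q\notin J'$, the left side of (14) exceeds $4\varepsilon$. So $y>\varepsilon$, and then (14) gives $f(z+\eta)-f(k\eta)\le3y$. Also $x_1\le f(k\eta)$ and $D\ge y+f(k\eta)-x_1$. Consequently,

$$\varepsilon<D\le m\le\nu,\qquad f(z+\eta)-x_1\le3D.\tag{15}$$

By (10) and (11), the errors of $x_1$, $x_2$ and $D$ are $O(c\varepsilon)$.

*Step 3: local averages.* Let $I$ be either $I^-=I[z-\nu\eta,z]$ or $I^+=I[z,z+\nu\eta]$. We claim that

$$|\bar X_I-x_I|=O(\varepsilon)\qquad\text{for all }X\in\mathcal X.\tag{16}$$

Let $r$ attain the minimum that defines $\nu$. Then $H_1(r)$, $H_2(r)$ and $H_I(r)$ are at most $\nu G(r)^2$, and $\nu G(r)\ge m>\varepsilon$. All three intervals have mass at least $\nu\eta$. By (10) and (11), these three parameters have error at most

$$4c\varepsilon G(r)+4c^2\varepsilon^2/\nu=O(c\varepsilon G(r)).$$

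Thus $D$ and $K(r)=DG(r)$ have relative error $O(c\varepsilon/D)$, which is at most $1/2$ when $c$ is small. The numerator $H_2(r)-H_I(r)=(x_I-x_2)G(r)$ lies in $[0,3DG(r)]$ and has error $O(c\varepsilon G(r))$. The evaluation of (2) is therefore kept, and it has error $O(\varepsilon)$.

Inequality (13), applied to $J$, holds at both endpoints of $I$. So $\operatorname{osc}_IX\le m+2\varepsilon\le3\nu$. The slack in (C2) is then at most $6c\varepsilon\sqrt\nu$. This proves (16).

*Step 4: proof of (4).* Take $k=1$. By (12), we have $f(z+\nu\eta)-f(z-\nu\eta)\le\varepsilon$ outside a set of measure $2\eta m\nu/\varepsilon$. For every remaining stable $z$, both $x_{I^-}$ and $x_{I^+}$ are within $\varepsilon$ of $F(q)$. Since $\bar X_{I^-}\le X(q)\le\bar X_{I^+}$, the point $q$ is resolved by (16).

*Step 5: proof of (5).* Take $k=\max\{1,\sqrt{m\nu/g}\}$ and $d=kg$. We may assume $k\le m\nu/\varepsilon$, since otherwise Step 4 suffices. From $kd\ge m\nu$ we get

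$$m\nu/d\le k,\qquad d\ge\varepsilon.$$

By (12), outside a set of measure $2\eta m\nu/d\le2k\eta$ we have

$$f(z)-f(z-\nu\eta)\le d,\qquad G(Q(z))-G(Q(z-\nu\eta))\le gd/m.$$

Fix a stable $z$ with these two properties, and let $p\in I^-$ with $p<q$. Since $\nu\le k$, we have $\max(I_1\cup I_2)\le p$. For $i=1,2$,

$$\Delta_i=(F(q)-F(p))G(q)+(F(p)-x_i)(G(q)-G(p))\le2dg.$$

By (15), each of $\Delta_i$, $H_i(p)$ and $H_i(q)$ is also at most $3Dg$. Put $\xi=\varepsilon/\min\{D,d\}\le1$. Then $\Delta_i\le3g\varepsilon/\xi$.

By (10), $e_{I_i}\le c\varepsilon\sqrt{g/d}$. So by (11), the error of $\Delta_i$ is

$$O\big(c\varepsilon g+c^2\varepsilon^2g/d\big)=O(c\varepsilon g),$$

and the errors of $H_i(p)$ and $H_i(q)$ are

$$O\Big(Dg\Big(\frac{c\varepsilon}{\sqrt{Dd}}+\frac{c^2\varepsilon^2}{Dd}\Big)\Big)=O(c\,\xi Dg).$$

The hypothesis on $G$ places $K(p)$ and $K(q)$ in $[Dg/2,Dg]$. Hence $K(p)$, $K(q)$ and $D$ have relative error $O(c\xi)$, which is at most $1/2$ when $c$ is small. The coefficients $DH_i(p)/(K(p)K(q))$ are at most $12/g$ and have error $O(\xi/g)$. The evaluation of (3) is therefore kept, and its error is

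$$O\Big(\varepsilon g\cdot\frac1g+\frac{g\varepsilon}\xi\cdot\frac\xi g\Big)=O(\varepsilon).$$

By (C3), every $X\in\mathcal X$ satisfies

$$X(q)-F(q)=X(p)-F(p)+O(\varepsilon)\qquad\text{for all }p\in I^-.$$

Average this over the bids placed in $I^-$. Applying (16) to both $X$ and $F$ gives $\bar X_{I^-}-\bar F_{I^-}=O(\varepsilon)$. So $q$ is resolved. ∎

#### Proof of Lemma 5

Fix $v$. As $j$ grows, $L_j$ increases and $U_j$ decreases. So $A_j(v)$ shrinks, $\varepsilon_j(v)$ is nonincreasing, and $W_j(v)$ shrinks as long as the level stays the same.

Consider a batch at a positive level that does not stall at $v$. After it, either the level drops or $|W(v)|$ is at least halved. There are $M$ positive levels and $|\mathcal G|\le2^{M+1}$. Hence there are at most $M(M+2)=N/2$ such batches in the whole run.

Let $\varepsilon^+(v)$ be the level after a completed epoch $i$. If it is positive, at least $N/2$ batches of that epoch stall at $v$, and each has level at least $\varepsilon^+(v)$. On $\mathcal E$ this gives

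$$\int v\,\varepsilon^+(v)\,dV(v)\le\frac2N\sum_{j\text{ in epoch }i}Y_j\le2\delta_0+2\Lambda\,2^{-i}.$$

Let $r_t\le1$ be the expected regret of round $t$ given the past, so that $R_T=\mathbb E\sum_tr_t$. By (6), on $\mathcal E$ every round of epoch $i+1$ has $r_t\le8\delta_0+8\Lambda2^{-i}+3/T$.

Epoch $i+1$ has at most $2^{i+1}N$ rounds, epoch $0$ has at most $N$ rounds, and there are at most $M$ epochs. The complement of $\mathcal E$ contributes at most $1$. Therefore

$$R_T\le N+8T\delta_0+16MN\Lambda+4.\qquad∎$$

## Appendix C. Proofs of Section 4

### C.1. Proof of Theorem 3

Let $v=1$ and $F_0(p)=\min\{1,\frac1{4(1-p)}\}$. This law has an atom $1/4$ at zero and a density $f_0\ge1/4$ on $(0,3/4)$. Its utility equals $1/4$ on $[0,3/4]$ and is smaller elsewhere.

Given $b\in(0,1]$ and an integer $N\ge2$, divide $[0,b/2]$ into $N$ open cells of width $h=b/(2N)$. For $\varepsilon\le h/16$, let $F_j$ be $F_0$ plus the symmetric tent of height $\varepsilon$ supported on cell $j$. The tent has slopes $\pm2\varepsilon/h$. So $F_j$ is a distribution function with density $f_j\ge1/8$ on $(0,3/4)$.

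**Lemma 6.** *Let the shills be i.i.d. with law $F_S$, and put $\nu=\beta(b)/b$. If*

$$T\varepsilon^2\Big(\frac{32F_S(b)}h+\frac{36}{\nu N}\Big)\le\frac18,$$

*then every learner has regret at least $T\varepsilon/8$ under one of $F_1,\dots,F_N$.*

*Proof.* We bound the Kullback–Leibler divergence from the feedback under $F_0$ to the feedback under $F_j$, for one round with bid $p$. Revealing the shill $s$ can only increase it.

If $s\le b$, reveal the real bid as well. The divergence is then at most

$$\int\frac{(f_j-f_0)^2}{f_j}\le\frac{32\varepsilon^2}h.$$

If $s>b$, the two feedback laws agree unless $p$ lies in cell $j$. In that case only two outcomes change probability, each by at most $\varepsilon$. One is a win, which has probability $F_j(p)\ge1/4$. The other is a loss with report $s$, which has probability

$$F_j(s)-F_j(p)\ge\tfrac18\big(\min\{s,\tfrac34\}-p\big)\ge s/32,$$

because $p\le s/2$. The chi-square bound gives divergence at most $36\varepsilon^2/s$. Finally, $\mathbb E[\mathbf 1\{S>b\}/S]\le1/\nu$.

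Let $P_j$ be the law of the transcript under $F_j$, and let $T_j$ count the bids in cell $j$. The chain rule gives

$$\mathrm{KL}(P_0\|P_j)\le\varepsilon^2\Big(\frac{32TF_S(b)}h+\frac{36\,\mathbb E_0T_j}\nu\Big).$$

The average of this over $j$ is at most $1/8$. By the inequalities of Pinsker and Jensen,

$$\frac1N\sum_j\mathbb E_j\frac{T_j}T\le\frac1N+\frac14\le\frac34.$$

Under $F_j$, each bid outside cell $j$ loses at least $\varepsilon/2$. The average regret is therefore at least $T\varepsilon/8$. ∎

To prove the theorem, fix $b$, and note that $\nu\le1$. Put

$$x=\min\Big\{\sqrt{\frac b{\nu F_S(b)}},\ \Big(\frac{Tb^2}\nu\Big)^{1/3}\Big\}.$$

The term of $\Psi_T$ at $b$ equals $\sqrt{T\nu x}$. At $b=1$ we have $\nu=x=1$, so points with $x<1$ do not affect the supremum.

For $x\ge1$, choose $N=\lceil2x\rceil\le3x$ and $\varepsilon=\frac1{100}\sqrt{\nu x/T}$. The second bound on $x$ gives $\varepsilon\le b/(100x)\le h/16$. The first gives

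$$\frac{32F_S(b)}h+\frac{36}{\nu N}\le\frac{210}{\nu x}.$$

So Lemma 6 applies, and the regret is at least $\sqrt{T\nu x}/800$. Both of its conditions still hold with $1/99$ in place of $1/100$. Using that constant and a point $b$ close enough to the supremum gives $R_T\ge\Psi_T(F_S)/800$. ∎

### C.2. Proof of Theorem 5

**Instances.** For $1\le i\le\rho$, put $J_i=[\frac{i-1}{4\rho},\frac i{4\rho})$ and $v^{(i)}=\frac12+\frac i{2\rho}$. The values come in blocks $\rho,\rho-1,\dots,1$, where block $i$ repeats $v^{(i)}$ for $\lfloor T/\rho\rfloor$ rounds. Any remaining rounds use $v^{(1)}$.

Define $F_0$ continuously on $[0,1/4]$ by $F_0(0)=1/4$ and $(\log F_0)'(p)=1/(v^{(i)}-p)$ on $J_i$. Place the remaining mass at $1$. Then $F_0(1/4)\le e/4$, and $f_0\ge1/4$ on $(0,1/4)$.

On $J_k$, the utility of value $v$ has derivative $f_0(p)(v-v^{(k)})$. So the utility of $v^{(i)}$ is maximal on all of $J_i$. Within $[0,1/4]$, it falls at rate at least $1/(8\rho)$ as the bid moves away from $J_i$.

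Set

$$N=\lceil2(\gamma\rho)^{-1/2}\rceil,\qquad h=\frac1{12\rho N},\qquad\varepsilon=10^{-3}\,T^{-1/2}(\rho/\gamma)^{1/4}.$$

Then $N\ge2$ and $h\ge\frac1{36}\sqrt{\gamma/\rho}$. The conditions on $T$ give $\varepsilon\le h/16$ and $\varepsilon\le1/(96\rho^2)$.

Divide the middle third of each $J_i$ into $N$ cells of width $h$. Draw $\sigma_1,\dots,\sigma_\rho$ independently, with $\sigma_i=0$ with probability $1/2$ and $\sigma_i$ uniform on $\{1,\dots,N\}$ otherwise. If $\sigma_i\ne0$, add to $F_0$ a tent of height $\varepsilon$ on cell $\sigma_i$ of $J_i$. For the value $v^{(i)}$, two facts follow.

- **(a)** If $\sigma_i\ne0$, every bid outside the planted cell of $J_i$ loses at least $\varepsilon/4$. The peak of that cell gains at least $\varepsilon/4$. Any other tent gains at most $\varepsilon$, at a place where the baseline loses at least $1/(96\rho^2)\ge\varepsilon$.
- **(b)** A bid in $J_k$ with $k\le i-2$ loses at least $(i-k-1)/(32\rho^2)-\varepsilon\ge(i-k-1)\varepsilon$.

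**Information.** Let $\bar R$ be the regret averaged over $\sigma$. We may assume $\bar R\le T\varepsilon$, since otherwise we are done.

Let $Z_i$ count the rounds, up to the end of block $i$, whose bid lies in $J_1\cup\dots\cup J_i$. A bid in $J_k$ during block $l$ is counted by $(l-k+1)_+$ of the $Z_i$. By (b), this number is at most $2$ plus the regret of the bid divided by $\varepsilon$. Hence

$$\sum_i\mathbb EZ_i\le3T,\qquad\text{and so}\qquad\sum_i\mathbb E[Z_i\mid\sigma_i=0]\le6T.$$

Fix $i$ and the other coordinates of $\sigma$. Compare $\sigma_i=0$ with $\sigma_i=j$, using the transcript up to the end of block $i$. A bid to the right of $J_i$ has the same feedback law in both cases.

For any other bid, a zero shill gives divergence at most $32\varepsilon^2/h$, as in Lemma 6. A shill equal to $1$ leaves only the win indicator, whose mean lies in $[1/4,3/4]$. This gives divergence at most $6\varepsilon^2$ if the bid lies in cell $j$ of $J_i$, and zero otherwise.

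By the chain rule, the divergence averaged over $i$, $j$ and the other coordinates is at most

$$\frac{6T}\rho\,\varepsilon^2\Big(\frac{32\gamma}h+\frac6N\Big)\le6\cdot1155\cdot10^{-6}<\frac18.$$

Apply the inequalities of Pinsker and Jensen as in Lemma 6. Given $\sigma_i\ne0$, and on average over $i$, the expected fraction of block $i$ spent outside the planted cell is at least $1/4$. By (a),

$$\bar R\ge\frac12\cdot\frac14\cdot\frac\varepsilon4\cdot\rho\lfloor T/\rho\rfloor\ge\frac{T\varepsilon}{64}.\qquad∎$$

### C.3. Proof of Theorem 6

Use the laws $F_0,\dots,F_N$ of Appendix C.1 with

$$b=\tfrac12,\qquad\theta=\frac1{20\log T},\qquad N=\lceil(T\theta^2)^{1/3}\rceil,\qquad\varepsilon=\frac{\theta h}8=\frac\theta{32N}.$$

For large $T$ we have $N\ge2$, and $36T\varepsilon^2/N\le36/1024$. Apply Lemma 6 with $S\equiv1$. It shows that a learner who sees only wins and losses has regret at least

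$$T\varepsilon/8\ge c\,T^{2/3}(\log T)^{-1/3}$$

under some $F_j$. We now construct shills whose reports such a learner can simulate.

Bids $p\ge3/4$ always win, and for them we take $s=0$. Fix $p<3/4$. For $q>p$, let

$$C_j(q)=\frac{F_j(q)-F_j(p)}{1-F_j(p)}$$

be the distribution function of the real bid given a loss.

Put $\omega=(1+\theta)/(1-\theta)$. Since $|f_j-f_0|\le\theta f_0$, we have $C_j\le\omega C_0$, and $(\log C_j)'\le\omega(\log C_0)'$ almost everywhere. So $C_0^\omega/C_j$ is continuous and nondecreasing on $(p,1]$, and it equals $1$ at $1$.

Let $q_0$ solve $C_0(q_0)=T^{-2}$. Under $F_j$, after a bid $p$, draw the shill from the distribution function

$$G(q)=\frac{C_0(\max\{q,q_0\})^\omega}{C_j(\max\{q,q_0\})},\qquad0\le q\le1.$$

Since $\omega-1\le3\theta$, its atom at zero is at least $T^{-2(\omega-1)}/\omega\ge e^{-0.3}/\omega\ge1/2$.

Given a loss, the report has distribution function $C_jG$. This agrees with $C_0^\omega$ on $[q_0,1]$, and both are at most $T^{-2}$ at $q_0$. The law of the report is therefore within total variation $T^{-2}$ of the law with distribution function $C_0^\omega$, which does not depend on $j$.

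Given any learner, define a win/loss learner that runs it on artificial reports drawn from $C_0^\omega$. Under each $F_j$, the two runs can be coupled to agree with probability at least $1-1/T$. Their regrets then differ by at most $1$, and the win/loss lower bound proves the theorem. ∎
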